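\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}{Question}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{proposition*}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\CLS}{\mathsf{CLS}}
\newcommand{\PLS}{\mathsf{PLS}}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}

\title{Nash Equilibria in Adversarial Team Games:\\ An Elementary Proof of CLS Membership}
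\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an \emph{adversarial team game}, several players who share a payoff but randomize independently play a zero-sum game against one adversary. Anagnostides, Kalogiannis, Panageas, Vlatakis-Gkaragkounis and McAleer (EC '23) showed that finding an $\epsilon$-approximate Nash equilibrium is $\CLS$-complete, when $\epsilon$ is given in binary and the game has polynomially many players and actions and polynomial-time computable expected payoffs. Hardness is inherited from identical-interest games, and membership in $\PPAD$ does not depend on the team structure. The substance of the theorem is membership in $\PLS$, which they proved using the Moreau envelope, convex programming and linear programming duality.

We give an elementary half-page argument for that step, in the same generality. We add a scalar \emph{threshold} to the team's strategy and run local search on an explicit potential over a grid. At a local minimum, an approximate equilibrium is obtained by letting the adversary play each action in proportion to the amount by which its payoff exceeds the threshold. The analysis uses one scalar inequality, and no derivatives, projections or auxiliary optimization problems.
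\end{abstract}

\section{Introduction}

Two classical structures make Nash equilibria easier to find than they appear to be in general games. In two-player zero-sum games, equilibria solve a linear program. In identical-interest games, they can be reached by local improvement of the common payoff. \emph{Adversarial team games}, introduced by \citet{vSK97}, contain both classes. A team picks independent mixed strategies $\vx=(\vx_1,\dots,\vx_n)$ to minimize an expected payoff $U(\vx,\vy)$, and an adversary picks $\vy$ to maximize it.

\citet{AKPVM23} proved that computing an approximate equilibrium of such a game is complete for \emph{continuous local search} ($\CLS$), a class defined by \citet{DP11} and equal to $\PPAD\cap\PLS$ \citep{FGHS22}. The difficulty is to find a potential for local search. The natural candidate, $\max_{\vy}U(\vx,\vy)$, has two defects. It is not smooth, and it does not say what the adversary should play, since the team may want to deviate against an arbitrary best response.

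Anagnostides et al.\ treat these defects separately. They smooth the function by its Moreau envelope, which they evaluate approximately with a cutting-plane method. They then recover the adversary's strategy from a near-stationary point by linear programming duality. This suggests the following question.

\begin{question}\label{q:main}
Is there a potential in closed form whose local minima directly give approximate equilibrium strategies for both the team and the adversary?
\end{question}

\subsection{Our Contributions}

We give such a potential, and with it a short proof of the theorem of \citet{AKPVM23}.

\begin{theorem*}[Formal Version in Theorem~\ref{thm:cls}]
For adversarial team games with polynomially many players and actions and polynomial-time computable expected payoffs, finding an $\epsilon$-approximate Nash equilibrium, with $\epsilon$ given in binary, is $\CLS$-complete.
\end{theorem*}

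Scale the payoffs to $[0,1]$, let $\calB$ be the adversary's action set, and write $s_+=\max\{s,0\}$. The potential depends on the team's strategy and on a threshold $t$:
\begin{equation}\label{eq:potential}
\Phi(\vx,t)=\epsilon t+\sum_{b\in\calB}w_b^2,
\qquad\text{where}\quad w_b=\bigl(U(\vx,b)-t\bigr)_+ .
\end{equation}
We restrict $(\vx,t)$ to a grid. A move either shifts $t$ by one grid step or transfers one grid step of probability between two actions of one team player.

\begin{proposition*}[Formal Version in Theorem~\ref{thm:stable}]
Suppose that payoffs lie in $[0,1]$, that $1/\epsilon$ is a positive integer, and that the grid step is $\epsilon^2/(4|\calB|)$. If no move lowers $\Phi$, then $\vx$ and the strategy $y(b)\propto w_b$ form an $\epsilon$-approximate Nash equilibrium.
\end{proposition*}

The proof has three steps. Since moving $t$ does not help, the weights $w_b$ sum to about $\epsilon/2$. Hence every action above the threshold is an $\epsilon$-best response for the adversary. Finally, up to a second-order error, a move by a team player changes $\Phi$ in proportion to the change in its cost against $\vy$, so the team players are approximately best responding too.

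This argument replaces both halves of the original proof of $\PLS$ membership, together with the nonsmooth analysis behind them. The remaining ingredients are the general ones that the original proof also uses: the identity $\CLS=\PPAD\cap\PLS$, membership of Nash equilibrium in $\PPAD$, and the hardness of identical-interest games \citep{BR21}. None of them concerns adversarial team games.

The proof also yields an algorithm. For payoffs in $[0,1]$, the search stops after $O(|\calB|/\epsilon^3)$ moves (Corollary~\ref{cor:fptas}), where the original bound is $1/\epsilon^4$ iterations times a polynomial in the size of the game. In Section~\ref{sec:many} we extend the argument to several adversaries whose contributions to the payoff add up.

\subsection{Further Related Work}

The closest earlier simplification that we know of is due to \citet{HMN25}. For \emph{polymatrix} games with independent adversaries, they avoid the Moreau envelope by dualizing the inner maximization and taking a KKT point of the resulting quadratic program. Our threshold plays the role of their dual variable. Their constraints $t\ge U(\vx,b)$ are linear because the game is polymatrix, and in that setting they obtain a $1/\epsilon^2$ dependence on the precision. In the games considered here, those constraints can be nonconvex and have degree $n$.

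The function \eqref{eq:potential} is the classical quadratic penalty \citep{Courant43} for minimizing $t$ subject to those constraints. It is also a dual form of quadratic regularization of the maximizer (Remark~\ref{rem:smoothing}). That smoothing technique is due to \citet{Nesterov05}. It was applied to nonconvex-concave problems by \citet{NSHLR19}, and \citet{KYP24} used it to remove the linear program when learning equilibria in adversarial team Markov games. Those analyses solve the regularized inner problem, prove that its value has a suitably continuous gradient, and run projected gradient descent. Discretizing to obtain $\PLS$ membership is standard as well; see \citet{DP11} and, for coordinate moves on quadratic programs, \citet[Lemma~3.1]{APY26}. What we add is the observation that, once the threshold is itself a variable of the discrete search, no inner problem remains and the equilibrium conditions can be read off from the moves.

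On the side of lower bounds, $\CLS$-hardness is now known for a team of two players \citep{APSY25} and for polymatrix identical-interest games \citep{APY26}. With two players on each side, the problem is $\PPAD$-complete \citep{APSY26,BCCH26}.

\section{Preliminaries}

We first fix the model, and then state the general results on which we rely.

\subsection{Adversarial Team Games}\label{sec:games}

There are $n$ team players with finite nonempty action sets $\calA_1,\dots,\calA_n$, and an adversary with a finite nonempty action set $\calB$. We write $m=|\calB|$. A function $U:\calA_1\times\dots\times\calA_n\times\calB\to\mathbb{Q}$ gives the adversary's utility and each team player's cost. For $\vx\in\prod_i\Delta(\calA_i)$ and $\vy\in\Delta(\calB)$, we let $U(\vx,\vy)$ be its expectation under independent play. It is linear in each player's strategy. We identify an action with the point mass on it, and write $\vx_{-i}$ for the strategies of the team players other than $i$.

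\paragraph{Nash equilibrium.}
A profile $(\vx,\vy)$ is an \emph{$\epsilon$-approximate Nash equilibrium} if no player gains more than $\epsilon$ by deviating alone. It is \emph{$\epsilon$-well-supported} if
\begin{align*}
U(\vx,b')-U(\vx,b)&\le\epsilon &&\text{for all } b,b'\in\calB \text{ with } y(b)>0,\\
U(a,\vx_{-i},\vy)-U(a',\vx_{-i},\vy)&\le\epsilon &&\text{for all } i \text{ and } a,a'\in\calA_i \text{ with } x_i(a)>0.
\end{align*}
By averaging, an $\epsilon$-well-supported profile is an $\epsilon$-approximate Nash equilibrium.

\paragraph{Representation.}
The game is described by a string $\calI$, which may be much shorter than the payoff table. Like \citet{AKPVM23}, we use the following assumption from \citet{PR08}.

\begin{assumption}[Polynomial Type and Polynomial Expectation]\label{asm:poly}
The players and their actions can be listed in time polynomial in $|\calI|$. For any rational profile, $U(\vx,\vy)$ can be computed exactly in time bounded by a fixed polynomial in $|\calI|$ and the bit length of the profile.
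\end{assumption}

The problem \textsc{TeamVsAdversary-Nash} asks for an $\epsilon$-approximate Nash equilibrium, given such a game and a rational $\epsilon>0$ in binary. A solution can be verified in polynomial time by trying all pure deviations.

\paragraph{Normalization.}
The time bound in Assumption~\ref{asm:poly} limits the bit length of every pure payoff, so it provides a number $V=2^{\mathrm{poly}(|\calI|)}$ with $|U|\le V$. Replace $U$ by $(U+V)/(2V)$ and $\epsilon$ by $1/\lceil 2V/\epsilon\rceil$. The new instance has polynomial size, and its solutions solve the old one. We may therefore assume that
\begin{equation}\label{eq:normal}
0\le U\le 1\qquad\text{and}\qquad 1/\epsilon\text{ is a positive integer.}
\end{equation}

\subsection{Basic Background on Complexity}

A \emph{polynomial local search problem} has, for each instance, a set of states encoded by strings of polynomial length. In polynomial time one can recognize a state, produce an initial state, compute the nonnegative integer cost of a state, and list its neighbors. The task is to find a state with no cheaper neighbor. The class $\PLS$ consists of the search problems that reduce to such a problem in polynomial time \citep{JPY88}. We use $\PPAD$ and $\CLS$ only through the next three statements.

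\begin{fact}[\citealp{FGHS22}]\label{fact:cls}
$\CLS=\PPAD\cap\PLS$.
\end{fact}

\begin{fact}[\citealp{BR21}]\label{fact:hard}
With $\epsilon$ given in binary, it is $\CLS$-hard to find an $\epsilon$-approximate Nash equilibrium of an identical-interest game whose common payoff is a sum of explicitly given tables, each involving at most five players.
\end{fact}

\begin{lemma}\label{lem:ppad}
For finite games in which every player's utility satisfies Assumption~\ref{asm:poly}, finding an $\epsilon$-approximate Nash equilibrium, with $\epsilon$ given in binary, is in $\PPAD$.
\end{lemma}

Lemma~\ref{lem:ppad} is standard. Because it is often stated only for explicit payoff tables, Appendix~\ref{app:proofs} derives it from the computational form of Brouwer's theorem.

\section{The Complexity of Adversarial Team Games}

The proof has two parts.
\begin{itemize}
\item Section~\ref{sec:stable} shows that approximate local minima of $\Phi$ on a grid give approximate equilibria.
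\item Section~\ref{sec:pls} checks that finding one is a polynomial local search problem, and deduces the main theorem.
\end{itemize}

\subsection{From a Local Minimum to a Nash Equilibrium via a Threshold}\label{sec:stable}

Assume \eqref{eq:normal} and put $\delta=\epsilon^2/(4m)$, so that $1/\delta$ is an integer. A \emph{state} is a pair $(\vx,t)$ of a team strategy and a threshold $t\in[-1,1]$, in which $t$ and all probabilities $x_i(a)$ are integer multiples of $\delta$. Its \emph{neighbors} are the states obtained by one of two kinds of move:
\begin{itemize}
\item raise or lower $t$ by $\delta$;
\item for one team player $i$, transfer probability $\delta$ from an action $a$ to another action $a'$.
\end{itemize}
Let $\Phi$ and $w_b$ be as in \eqref{eq:potential}, and let $W=\sum_b w_b$. A state is \emph{stable} if no move to a neighbor lowers $\Phi$ by more than $m\delta^2$.

\begin{theorem}[Stable States Give Equilibria]\label{thm:stable}
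Assume \eqref{eq:normal}, and let $(\vx,t)$ be a stable state. Then $W>0$, and the profile $(\vx,\vy)$ with $y(b)=w_b/W$ is $\epsilon$-well-supported.
\end{theorem}

\begin{proof}
For all real $s$ and $h$,
\[
\bigl((s+h)_+\bigr)^2\le(s_++h)^2,
\]
because either the left side is zero or $0<s+h\le s_++h$. Consider a move to a neighbor $(\vx',t')$, and let $h_b$ be the resulting change in $U(\vx,b)-t$. Raising or lowering $t$ gives $h_b=-\delta$ or $h_b=\delta$, respectively. A transfer gives $h_b=\delta\bigl(U(a',\vx_{-i},b)-U(a,\vx_{-i},b)\bigr)$. In all cases $|h_b|\le\delta$, so stability and the inequality above yield
\[
-m\delta^2\le\Phi(\vx',t')-\Phi(\vx,t)\le\epsilon(t'-t)+2\sum_b w_bh_b+m\delta^2 .
\]
Since $2m\delta=\epsilon^2/2$, every move to a neighbor satisfies
\begin{equation}\label{eq:key}
\epsilon(t'-t)+2\sum_b w_bh_b\ge-\delta\epsilon^2/2 .
\end{equation}

\emph{The threshold.} Applied to raising $t$, \eqref{eq:key} gives $2W\le\epsilon+\epsilon^2/2$. This bound also holds when $t=1$ cannot be raised, as then $W=0$. Applied to lowering $t$, \eqref{eq:key} gives $2W\ge\epsilon-\epsilon^2/2$. This bound also holds when $t=-1$ cannot be lowered, as then $W\ge1$. Hence
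\begin{equation}\label{eq:mass}
|2W-\epsilon|\le\epsilon^2/2,\qquad\text{and in particular}\qquad \epsilon/4\le W\le\epsilon .
\end{equation}

\emph{The adversary.} If $y(b)>0$, then $U(\vx,b)>t$. So for every $b'\in\calB$,
\[
U(\vx,b')\le t+w_{b'}\le t+W<U(\vx,b)+\epsilon .
\]

\emph{The team.} If $x_i(a)>0$, then $x_i(a)\ge\delta$, so the transfer from $a$ to any other action $a'$ is available. Substituting $t'=t$ and $w_b=Wy(b)$ in \eqref{eq:key} gives
\[
U(a,\vx_{-i},\vy)-U(a',\vx_{-i},\vy)\le\frac{\epsilon^2}{4W}\le\epsilon . \qedhere
\]
\end{proof}

\subsection{The Local Search and CLS Membership}\label{sec:pls}

\paragraph{The algorithm.}
Give each state the integer cost
\[
c(\vx,t)=\left\lfloor\frac{\Phi(\vx,t)+\epsilon}{m\delta^2}\right\rfloor,
\]
which is nonnegative because $t\ge-1$. Algorithm~\ref{alg:search} is local search for this cost.

\begin{algorithm}[ht]
\caption{\textsc{ThresholdSearch}, for an instance satisfying \eqref{eq:normal}}\label{alg:search}
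\begin{algorithmic}[1]
\State Let $\vx$ be any pure team profile, and let $t=1$
\While{$(\vx,t)$ has a neighbor of smaller cost $c$}
\State Move to such a neighbor
\EndWhile
\State \Return $(\vx,\vy)$, where $y(b)\propto\bigl(U(\vx,b)-t\bigr)_+$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\citealp{AKPVM23}]\label{thm:cls}
Under Assumption~\ref{asm:poly}, and with $\epsilon$ given in binary, \textnormal{\textsc{TeamVsAdversary-Nash}} is $\CLS$-complete.
\end{theorem}

\begin{proof}
Normalize the instance so that \eqref{eq:normal} holds. A state is encoded by $1+\sum_i|\calA_i|$ integers of $O(\log(1/\delta))$ bits each, and valid encodings are recognized by checking ranges and sums. The first line of Algorithm~\ref{alg:search} gives an initial state. Each state has at most $2+\sum_i|\calA_i|^2$ neighbors, and its cost is computed exactly from $m$ evaluations of $U$. We thus have a polynomial local search problem.

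A move that lowers $\Phi$ by more than $m\delta^2$ also lowers $c$. Every local minimum of $c$ is therefore stable, and Theorem~\ref{thm:stable} converts it to an $\epsilon$-approximate Nash equilibrium in polynomial time. So the problem is in $\PLS$. By Lemma~\ref{lem:ppad} and Fact~\ref{fact:cls}, it is in $\CLS$.

For hardness, take a game from Fact~\ref{fact:hard}, let $U$ be the negative of its common payoff, and add an adversary with one action. This does not change the approximate equilibria. Assumption~\ref{asm:poly} holds because expectations can be computed table by table.
\end{proof}

The same search is a fully polynomial-time approximation scheme for payoffs in $[0,1]$.

\begin{corollary}\label{cor:fptas}
Under Assumption~\ref{asm:poly} and \eqref{eq:normal}, Algorithm~\ref{alg:search} returns an $\epsilon$-well-supported profile after at most $32|\calB|/\epsilon^3$ moves. Each move takes time polynomial in $|\calI|$ and $\log(1/\epsilon)$.
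\end{corollary}

\begin{proof}
Initially $\Phi=\epsilon$, so $c=2\epsilon/(m\delta^2)=32m/\epsilon^3$. Each move lowers this nonnegative integer. As shown above, each move takes polynomial time and the final state is stable.
\end{proof}

\begin{remark}[Relation to Regularization]\label{rem:smoothing}
The following identity is not used in the proof, but it explains the link to earlier work:
\[
\min_{t\in\mathbb{R}}\Phi(\vx,t)=\epsilon\max_{\vy\in\Delta(\calB)}\Bigl\{U(\vx,\vy)-\frac{\epsilon}{4}\|\vy\|_2^2\Bigr\}.
\]
Indeed, the minimizing $t$ has $2W=\epsilon$. Then $y(b)=2w_b/\epsilon$ satisfies the optimality conditions of the concave program on the right, and both sides equal $\epsilon t+\sum_b w_b^2$.
\end{remark}

\section{An Additional Application: Independent Adversaries}\label{sec:many}

Suppose that the team faces $k$ adversaries with action sets $\calB_1,\dots,\calB_k$, and that
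\[
U(\vx,\vy_1,\dots,\vy_k)=\sum_{j=1}^k U_j(\vx,\vy_j).
\]
Team players minimize $U$, and adversary $j$ maximizes $U_j$. \citet{HMN25} proved $\CLS$-completeness for the polymatrix case, and approximation algorithms are known more generally; see \citet{MSV26}. Merging the adversaries into one player would create exponentially many actions. Instead, we give each adversary its own threshold.

\begin{proposition}
Suppose that $k$ is polynomially bounded and that the functions $U_j$ satisfy Assumption~\ref{asm:poly} with a common time bound. Then finding an $\epsilon$-approximate Nash equilibrium, with $\epsilon$ given in binary, is $\CLS$-complete.
\end{proposition}

\begin{proof}
Hardness is the case $k=1$, and Lemma~\ref{lem:ppad} gives membership in $\PPAD$. For membership in $\PLS$, normalize all the $U_j$ with a common $V$, so that each satisfies \eqref{eq:normal}. Put $m=\sum_j|\calB_j|$ and $\delta=\epsilon^2/(4m)$. A state now has thresholds $t_1,\dots,t_k$, and a move is a transfer or a change to one threshold. Define
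\[
w_{j,b}=\bigl(U_j(\vx,b)-t_j\bigr)_+,\qquad W_j=\sum_{b\in\calB_j}w_{j,b},\qquad
\Phi=\epsilon\sum_jt_j+\sum_{j,b}w_{j,b}^2 .
\]
As before, the cost $\lfloor(\Phi+k\epsilon)/(m\delta^2)\rfloor$ defines a polynomial local search problem whose local minima are stable. At a stable state, the derivation of \eqref{eq:key} gives
\[
\epsilon\sum_j(t_j'-t_j)+2\sum_{j,b}w_{j,b}h_{j,b}\ge-\delta\epsilon^2/2
\]
for every move to a neighbor, where $h_{j,b}$ is the change in $U_j(\vx,b)-t_j$.

Moving $t_j$ affects only the terms with index $j$. So each $W_j$ satisfies \eqref{eq:mass}, and $y_j(b)=w_{j,b}/W_j$ is supported on $\epsilon$-best responses, exactly as in Theorem~\ref{thm:stable}. For actions $a\ne a'$ of team player $i$ with $x_i(a)>0$, let
\[
D_j=U_j(a,\vx_{-i},\vy_j)-U_j(a',\vx_{-i},\vy_j)\in[-1,1].
\]
The transfer from $a$ to $a'$ gives $\sum_j2W_jD_j\le\epsilon^2/2$. Since $|2W_j-\epsilon|\le\epsilon^2/2$, we get $\epsilon\sum_jD_j\le(k+1)\epsilon^2/2$, and hence $\sum_jD_j\le k\epsilon$. The profile is thus a $k\epsilon$-approximate Nash equilibrium. Running the construction with $\epsilon/k$ in place of $\epsilon$ proves membership in $\PLS$, and Fact~\ref{fact:cls} completes the proof.
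\end{proof}

\section{Conclusions and Open Problems}

With one extra scalar, the approximate equilibrium problem for adversarial team games becomes local search on an explicit potential, and the adversary's strategy is given by a formula. This suffices for the $\CLS$-completeness theorem of \citet{AKPVM23} under its original assumptions. We neither use nor reprove their results on extending arbitrary near-stationary points and on the convergence of their gradient dynamics.

Two questions lie beyond our argument. First, we have not tried to optimize the bound of Corollary~\ref{cor:fptas}. How far can it be lowered for dynamics in which one team player moves at a time? Second, our potential sums over the adversary's actions. Section~\ref{sec:many} avoids an exponential sum when the payoff is additive. Which other large strategy spaces admit an equally explicit potential?

\appendix
\section{Omitted Proofs}\label{app:proofs}

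We prove Lemma~\ref{lem:ppad} from the following special case of \citet[Proposition~2.2]{EY10}.

\begin{fact}\label{fact:brouwer}
Suppose that each instance specifies a nonempty polytope $D$, by rational linear inequalities computable in polynomial time, and a map $F:D\to D$. Suppose that $F$ has a polynomially bounded Lipschitz constant, and that its values at rational points are rational and computable in polynomial time. Then, given a rational $\eta>0$ in binary, finding a rational $\vz\in D$ with $\|F(\vz)-\vz\|_\infty\le\eta$ is in $\PPAD$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:ppad}]
Scale all utilities to $[0,1]$ as in Section~\ref{sec:games}. Let $D$ be the product of the players' simplices, and let $d$ be the total number of actions. For $\vz\in D$, let $u_i(a)$ be player $i$'s expected utility from action $a$ against $\vz_{-i}$, and let $\bm{e}_a$ be the unit vector of $a$. We use one step of the pairwise comparison dynamics of \citet{Smith84}:
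\[
F_i(\vz)=\vz_i+\frac1d\sum_{a,a'}z_i(a)\bigl(u_i(a')-u_i(a)\bigr)_+(\bm{e}_{a'}-\bm{e}_a),
\]
where $a$ and $a'$ range over the actions of $i$. Mass is conserved, and at most $z_i(a)$ leaves action $a$, so $F$ maps $D$ to itself. It is computable in polynomial time by Assumption~\ref{asm:poly}. Changing one player's strategy at a time shows that each $u_i(a)$ is $1$-Lipschitz for the $\ell_1$ norm. Hence each coordinate of $F$ is $O(1)$-Lipschitz for that norm, and Fact~\ref{fact:brouwer} applies.

Let $u_i^*=\max_a u_i(a)$. The most that player $i$ can gain by deviating is $r_i=\sum_a z_i(a)(u_i^*-u_i(a))$. By Jensen's inequality,
\begin{align*}
r_i^2\le\sum_a z_i(a)\bigl(u_i^*-u_i(a)\bigr)^2
&\le\sum_{a,a'}z_i(a)\Bigl(\bigl(u_i(a')-u_i(a)\bigr)_+\Bigr)^2\\
&=d\,\langle F_i(\vz)-\vz_i,\bm{u}_i\rangle\le d^2\,\|F(\vz)-\vz\|_\infty .
\end{align*}
Taking $\eta=(\epsilon/d)^2$ gives $r_i\le\epsilon$ for every player.
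\end{proof}

\end{document}
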